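# Regularization networks with commensurate delays: fast weight calculation and the exponent of exact likelihood evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A one-dimensional regularization network with rational spectrum can be trained on $n$ data in $O(n)$ operations by Kalman filtering. We ask what happens when the spectrum also contains delays, that is, when the stationary kernel is a piecewise exponential polynomial with finitely many knots, not all at the origin. Triangular, spherical, Wendland and tapered half-integer Matérn kernels are examples. For commensurate delays and arbitrary sampling times, we compute the weights, the likelihood and the generalized cross validation score exactly in $O(n^{3/2})$ real operations. Fast matrix multiplication reduces this to $O(n^{\omega/2+\epsilon})$, where $\omega$ is its exponent. We then prove that, for every such kernel, $\omega/2$ is the optimal worst-case exponent for the exact likelihood and for the trace needed in cross validation. The lower bound does not cover approximate methods or methods that return only the weights.

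## 1 Introduction

Fitting a regularization network (RN) involves two calculations. The weights solve a linear system with one equation per example. The regularization parameter is then tuned by maximum likelihood, which needs the determinant of that system, or by generalized cross validation (GCV), which needs the trace of its inverse [20]. Standard methods spend $O(n^3)$ operations on each.

De Nicolao and Ferrari-Trecate [8] showed that $O(n)$ operations suffice for the weights when the input is scalar and the kernel has a rational spectrum. They realize the prior as a finite-dimensional system, and apply its Kalman whitening filter followed by the transposed filter. The filter also supplies the determinant, and the cost does not depend on where the samples lie. Kernel packets [5] and semiseparable factorizations [2, 15] give other linear-time methods for such kernels.

In system theory, the next step after a rational transfer function is a rational transfer function with a delay. That step is often taken in regression without being named. It occurs when a signal is averaged over a window, when a piecewise polynomial kernel of compact support is used [21], and when a Matérn kernel is tapered [9]. The prior then has no finite-dimensional state. How much does a delay cost?

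The usual exact methods depend on the number $b$ of samples within one delay. For compactly supported kernels, banded Cholesky factorization takes $O(nb^2)$ operations. For window averages, Rubenzahl et al. [16] add resetting integrators to the Kalman filter, whose state must then grow with the number of overlapping windows. With $\sqrt n$ samples per delay, these methods take at least order $n^2$ operations.

The purpose of this paper is to determine the cost when the delays are commensurate. The samples then form a two-dimensional network, obtained by winding the time axis around a cylinder. Nested dissection [10, 12] of this network takes $O(n\min\{b,\sqrt n\})$ operations after an $O(n\log n)$ ordering step, and less with fast matrix multiplication. Our main result is that the second dimension cannot be avoided. For every kernel with a delay, exact evaluation of the likelihood is, in the worst case and at the level of exponents, as hard as multiplying matrices of order $\sqrt n$.

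The closest lower bound we know is that of Curticapean and Wang [7], who obtain the exponent $\omega/2$ for counting weighted perfect matchings in planar graphs. Their reduction chooses edge weights freely, including negative ones. Here the kernel and the noise variance are fixed, and only the sampling times vary. The key lemma shows that a bounded cluster of sampling times can imitate a free symmetric matrix of parameters, whatever the kernel in the class.

## 2 Preliminaries

Let $t_1<\dots<t_n$ be the sampling times, $y\in\mathbb R^n$ the observations, $h$ a stationary kernel and $\gamma>0$ the regularization parameter. The RN is $\hat f(t)=\sum_i\theta_ih(t-t_i)$, where

$$\theta=\Sigma^{-1}y,\qquad \Sigma=H+\gamma I,\qquad [H]_{ij}=h(t_i-t_j).$$

In the Bayesian interpretation $\Sigma$ is the covariance of $y$. The log-likelihood, the GCV score and the posterior variance at $t_i$ are, respectively,

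$$-\tfrac12\left(y^T\theta+\log\det\Sigma+n\log2\pi\right),\qquad \frac{n\|\theta\|^2}{(\operatorname{tr}\Sigma^{-1})^2},\qquad \gamma-\gamma^2[\Sigma^{-1}]_{ii}.\tag{1}$$

An *exponential polynomial* is a real solution of a homogeneous linear differential equation with constant coefficients. The following assumption holds throughout.

**Assumption A.** The kernel $h$ is even, continuous and positive semidefinite. There are knots $0=a_0<a_1<\dots<a_q=a$, with $q\ge1$, and exponential polynomials $h_0,\dots,h_q$, with $h_l\ne h_{l-1}$, such that $h=h_l$ on $[a_l,a_{l+1})$. Here $a_{q+1}=\infty$.

We call $a_1,\dots,a_q$ the *delays*. If $h$ is integrable, its spectrum is a combination of the functions $e^{\pm sa_l}$ with rational coefficients. The rational spectra of [8] correspond to the excluded value $q=0$. The delays are *commensurate* if they generate a group $\delta\mathbb Z$, as is always the case for $q=1$.

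The translates of the functions $h_l(\pm t)$ span a space of finite dimension $p$. Let $v(t)\in\mathbb R^p$ list a basis. The space is invariant under translation and reflection, so there are real matrices $A,C,B_l,W_l$ such that $v(t)^T=Ce^{At}$ and

$$h(t)=\sum_{l:\,a_l\le t}Ce^{A(t-a_l)}B_l\quad(t\ge0),\qquad h_l(t-s)=v(t)^TW_l\,v(s).\tag{2}$$

**Definition 1.** The *density* $b$ of the training set is the largest number of sampling times in a closed interval of length $a$. Its *length* is $L=1+(t_n-t_1)/a$, and its *width* is $w=\min\{b,L,\sqrt n\}$.

**Definition 2.** An *operation* either evaluates a smooth function of at most two available real numbers, within its open domain, or branches on the sign or integer part of such a number. Real constants are free. Each input is charged one operation.

Our algorithm uses only arithmetic, comparisons, integer parts and elementary functions. The generality of Definition 2 serves to strengthen the lower bound.

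We write $\omega$ for the exponent of matrix multiplication, which is the same over $\mathbb R$ and $\mathbb C$ [4]. It satisfies $2\le\omega<2.372$ [1], and a recent preprint gives $\omega\le9/4$ [14]. Fix $\alpha\in(2,3]$ such that matrices of order $m$ can be multiplied in $O(m^\alpha)$ operations. Ordinary multiplication has $\alpha=3$. Implied constants may depend on $h$, $\gamma$ and $\alpha$, but never on the training set.

## 3 Derivation of the fast algorithm

We use the additive representation (2) in place of a spectral factor. The three Lemmas below turn it into a sparse system, cut the graph of that system, and bound the cost of elimination. Proofs are collected in the Appendix.

Sample $i$ *owns* $q+1$ *events* $(i,l)$, which occur at the times $t_i+a_l$. Sort all events by time, breaking ties by $i$. Let the $e$-th event be $(i(e),l(e))$, with time $\tau_e$, and consider the recursion

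$$x_1=B_0\theta_1,\qquad x_e=\exp\big(A(\tau_e-\tau_{e-1})\big)\,x_{e-1}+B_{l(e)}\theta_{i(e)}.\tag{3}$$

Write (3) as $\mathcal Dx=\mathcal B\theta$, where $\mathcal D$ is block bidiagonal with identity diagonal blocks. Define $\mathcal C$ by $[\mathcal Cx]_i=Cx_{(i,0)}$.

**Definition 3.** The *event graph* has vertices $1,\dots,n$. Two distinct vertices are adjacent if they own consecutive events.

Every vertex has degree at most $2(q+1)$.

**Lemma 1.** *Let*

$$M=\begin{bmatrix}\mathcal D&0&-\mathcal B\\0&\mathcal D^T&-\mathcal C^T\\ \mathcal C&\mathcal B^T&(\gamma-h(0))I\end{bmatrix}.$$

*Then $\det M=\det\Sigma$, and the last component of the solution of $M(x,\xi,\theta)=(0,0,y)$ is the weight vector. When the unknowns are grouped by owner, the positive definite matrix $Z=M^TM$ has blocks of bounded size, and its off-diagonal blocks vanish outside the edges of the event graph.*

The first two block rows of $M$ describe a filter and its transpose, as in [8]. They cannot be run in succession, because both are driven by the unknown weights. We therefore eliminate in a different order, cutting the event graph both by time and by time modulo $\delta$.

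**Lemma 2.** *Let the delays be commensurate, and let $S^*\subseteq S$ be sets of vertices with $|S^*|\ge2$. Then $S$ can be split into at most four parts, each containing at most $\frac23|S^*|$ elements of $S^*$, so that $O(\min\{w,\sqrt{|S|}\})$ edges join different parts.*

The next Lemma is a variant of generalized nested dissection [12] in which the size of the cuts is capped.

**Lemma 3.** *Fix $0<\kappa<1$ and $\frac12\le\sigma<1$. Let $1\le\bar w\le n^\sigma$ and $f(m)=\min\{\bar w,m^\sigma\}$. Suppose that the conclusion of Lemma 2 holds with $\kappa$ in place of $\frac23$ and with $O(f(|S|))$ edges. Then, given the cuts, a block triangular factorization of $Z$ and its determinant can be computed without pivoting in $O(n\bar w^{\alpha-1/\sigma})$ operations. If $\sigma=\frac12$, the factors have $O(n\log 2\bar w)$ nonzero entries.*

**Theorem 1.** *Let Assumption A hold with commensurate delays. For arbitrary sampling times, $\theta$, $\det\Sigma$ and the diagonal of $\Sigma^{-1}$, and hence all the quantities (1), can be computed exactly in*

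$$O\left(n\,w^{\alpha-2}+n\log n\right)$$

*operations. The factorization occupies $O(n\log2w)$ memory. It gives the weights for each further vector $y$ in $O(n\log 2w)$ operations.*

*Proof.* See Appendix. □

The resulting procedure is the following.

**Algorithm 1.**

1. Compute $A$, $C$ and $B_0,\dots,B_q$ in (2).
2. Sort the events and form $M$ and $Z$.
3. Split the event graph recursively by the cuts of Lemma 2.
4. Factorize $Z$ as in the proof of Lemma 3.
5. Solve $Z(x,\xi,\theta)=M^T(0,0,y)$ and set $\det\Sigma=\sqrt{\det Z}$.
6. If the diagonal of $\Sigma^{-1}$ is needed, differentiate the determinant calculation in reverse mode with respect to the $n$ diagonal occurrences of $\gamma$.

Step 1 depends only on the kernel. Steps 2 and 3 take $O(n\log n)$ operations. With ordinary multiplication the remaining steps take $O(nw)$, so the total never exceeds $O(n^{3/2})$.

## 4 Derivation of the lower bound

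We show that a short calculation has simple third derivatives, while the third derivatives of $\log\det\Sigma$ with respect to the sampling times contain matrix multiplication.

The *border rank* of a tensor is the least $\rho$ for which it is a limit of sums of $\rho$ complex rank-one tensors. The tensors of border rank at most $\rho$ form an algebraic set [4]. Below, $\log\det$ means $\log|\det|$.

**Definition 4.** If the third derivatives of $\Phi$ are rational functions, $\beta(\Phi)$ is the largest border rank of the tensor $D^3\Phi(x)$ over the real points $x$ of the domain.

Since a bound on border rank is an algebraic condition, this maximum is attained in every nonempty open subset of the domain. The first Lemma is in the spirit of [3, 19].

**Lemma 4.** *If an algorithm computes $F$ on a nonempty open set with at most $\ell$ operations, then $D^3F$ has rank at most $12\ell$ on a nonempty open subset.*

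Next we describe how a cluster of samples acts on the others. Put $\Omega=\frac12(W_0-W_0^T)$. For $s\in\mathbb R^r$, let $K(s)$ be the symmetric matrix with diagonal entries $\gamma$ and with entries $v(s_i)^T\Omega\,v(s_j)$ for $i>j$. Define the symmetric $p\times p$ matrices

$$Q(s)=VK(s)^{-1}V^T,\qquad \dot Q(s)=\partial Q(s)/\partial\gamma,\qquad\text{where } V=[v(s_1)\ \cdots\ v(s_r)].\tag{4}$$

**Lemma 5.** *There is an integer $r$, depending only on $h$ and $\gamma$, such that $s\mapsto(Q(s),\dot Q(s))$ is a submersion from a dense open subset of $\mathbb R^r$ into the space of pairs of symmetric matrices.*

Suitably placed clusters therefore behave as freely adjustable components. We assemble them into a resistor network. On the grid $\{0,\dots,P\}\times\{0,\dots,R\}$, consider the functions $\varphi$ with $\varphi(i,0)=0$ for all $i$, and the quadratic form

$$\mathcal E_c(\varphi)=\sum_{\text{edges }\{x,x'\}}c_{xx'}\big(\varphi(x)-\varphi(x')\big)^2.$$

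The conductances $c_{xx'}$ are independent real variables.

**Lemma 6.** *For all $P,R\ge1$ there is a nonempty open set $\mathcal U$ of sampling vectors with*

$$n=(2P+1)(R+1)r,\qquad b\le2(R+1)r,\qquad L\le2P+2,$$

*that has the following property. Let $F$ be $\log\det\Sigma$ or $\operatorname{tr}\Sigma^{-1}$, as a function of the sampling times. If $D^3F$ has border rank at most $\rho$ on a nonempty open subset of $\mathcal U$, then $\beta(\log\det\mathcal E_c)\le\rho+O(n)$.*

Conductances of opposite signs in the two directions turn the network equations into the wave equation. Waves cross without interacting, and this allows the grid to imitate a dense matrix.

**Lemma 7.** *If $\mu\ge2$ and $m=3\mu+1$ divides $P$ and $R$, then $\beta(\log\det\mathcal E_c)\ge(PR/m^2)\,\mu^\omega$.*

These Lemmas give the main result.

**Theorem 2.** *Fix $\gamma>0$ and a kernel satisfying Assumption A, with commensurate delays or not. There is $c>0$ such that the following holds whenever $1/c\le\bar w\le\sqrt n$. Every algorithm, in the sense of Definition 2, that computes $\det\Sigma$ exactly needs at least*

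$$c\,n\,\bar w^{\,\omega-2}$$

*operations on some training set with at most $n$ samples and $b\le\bar w$. The same is true with $L\le\bar w$ in place of $b\le\bar w$. Both statements also hold for $\operatorname{tr}\Sigma^{-1}$.*

*Proof.* See Appendix. □

Thus the power of the width in Theorem 1 is optimal in the limit $\alpha\downarrow\omega$. Taking $\bar w=\sqrt n$ gives the following.

**Corollary 1.** *Fix $\gamma>0$ and let Assumption A hold with commensurate delays. The infimum of the numbers $\chi$ such that $\det\Sigma$ can be computed exactly in $O(n^\chi)$ operations, for all sampling times, is $\omega/2$. The same holds for $\operatorname{tr}\Sigma^{-1}$. In particular, the exponent is $1$ for any one such kernel if and only if $\omega=2$.*

**Remark 1.** By (1), Theorem 2 also applies to the likelihood, to the list of posterior variances at the samples, and to the weights together with the GCV score. It applies as well to any whitening filter that, like the one in [8], produces the innovation variances, since their product is $\det\Sigma$.

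## 5 Further generalizations

Commensurability enters Theorem 1 only through Lemma 2. Without it, each rationally independent delay adds one dimension to the bound on the cuts.

**Theorem 3.** *Let Assumption A hold, and let the delays span a space of dimension $k\ge2$ over $\mathbb Q$. Put $\sigma=k/(k+1)$ and $\bar w=\min\{b,n^\sigma\}$. After an ordering step of $O(n^{1+\sigma}\log n)$ operations, which does not depend on $y$ or $\gamma$, the weights, $\det\Sigma$ and the diagonal of $\Sigma^{-1}$ can be computed exactly in $O(n\bar w^{\alpha-1-1/k})$ operations. The latter bound is at most $O(n^{\alpha k/(k+1)})$.*

*Proof.* See Appendix. □

No Diophantine condition on the delays is needed. We do not have a matching lower bound in this case.

## 6 Examples

The triangular kernel $h(t)=(1-|t|)_+$ has the single delay $a=1$. With $v(t)=[1\ \ t]^T$,

$$A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad C=\begin{bmatrix}1&0\end{bmatrix},\quad B_0=\begin{bmatrix}1\\-1\end{bmatrix},\quad B_1=\begin{bmatrix}0\\1\end{bmatrix},\quad \Omega=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.$$

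The spherical kernel $(1-|t|)_+^2(1+|t|/2)$ and the Wendland kernel $(1-|t|)_+^4(1+4|t|)$ also have one delay. So do their products with the Modified Bessel (half-integer Matérn) kernels used in [8]. Averaging a Matérn process of this type over a window of length $a$ multiplies its spectrum by $(e^{sa}-2+e^{-sa})/(sa)^2$, which again creates one delay. Corollary 1 applies to all these kernels.

Table 1 compares exact methods for a compactly supported kernel, using ordinary matrix multiplication. Conjugate gradients are run to termination, with each product by $\Sigma$ obtained in $O(n)$ operations from (3) and its transpose.

| Method | Operations | Storage | Operations when $b\asymp L\asymp\sqrt n$ |
|---|---|---|---|
| Dense Cholesky | $n^3$ | $n^2$ | $n^3$ |
| Banded Cholesky | $nb^2$ | $nb$ | $n^2$ |
| Conjugate gradients (weights only) | $n^2$ | $n$ | $n^2$ |
| Algorithm 1, steps 1–5 | $nw+n\log n$ | $n\log2w$ | $n^{3/2}$ |

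Table 1. Orders of growth of the computational resources.

These are operation counts and not timings. The constant for Algorithm 1 grows with $p$ and $q$. We have not studied rounding errors, and an implementation should probably factorize $M$ orthogonally instead of forming $M^TM$.

## 7 Concluding remarks

Adding commensurate delays to a rational spectrum changes the worst-case exponent of exact likelihood evaluation from $1$ to $\omega/2$. The value does not depend on the smoothness of the kernel, the number of delays or the size of the delayed terms. The weights can be computed within the same exponent.

Two questions are not settled here. One is whether an algorithm that returns only the weights obeys the same lower bound. The other is the exponent for incommensurate delays, where Theorems 2 and 3 leave a gap.

## Appendix

**Proof of Lemma 1.** By the rule for ties, the events up to and including $(i,0)$ are the $(j,l)$ with $t_j+a_l\le t_i$. Hence (2) and (3) give

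$$Cx_{(i,0)}=\sum_{j\le i}h(t_i-t_j)\theta_j.$$

So $\mathcal C\mathcal D^{-1}\mathcal B$ is the lower triangle of $H$, including the diagonal. The Schur complement of the first two diagonal blocks of $M$ is therefore

$$(\gamma-h(0))I+\mathcal C\mathcal D^{-1}\mathcal B+(\mathcal C\mathcal D^{-1}\mathcal B)^T=\Sigma.$$

Since $\det\mathcal D=1$, the claims about $M$ follow. Each vertex owns $2p(q+1)+1$ unknowns. Each row of $M$ involves the unknowns of one vertex or of two adjacent vertices, which gives the pattern of $Z$. □

**Proof of Lemma 2.** Replacing $t_i$ by $t_i+i\epsilon$, for small $\epsilon>0$, preserves the event graph, does not increase $b$, and changes $L$ arbitrarily little. We may thus assume that no two sampling times differ by an integer combination of the delays. In the algorithm this amounts to breaking ties by index. Call the elements of $S^*$ *marked*. We use two kinds of cut.

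A *time cut* at $T$ separates $t_i\le T$ from $t_i>T$. If a cut edge has an end with $t_i\le T-a$, its two consecutive events satisfy $\tau_e\le T<\tau_{e+1}$. There is at most one such pair. The number of cut edges is therefore at most

$$1+2(q+1)\,\#\{i\in S:\ T-a<t_i\le T\}.\tag{5}$$

The *phase* of a time $t$ is the fractional part of $t/\delta$. An event has the phase of its owner. A *phase cut* at $u$ separates the phases at most $u$ from the others. If two consecutive events are separated, the closed interval between them contains a point of $\delta\mathbb Z\cup\delta(u+\mathbb Z)$. Each point belongs to at most two such intervals. A phase cut of a set whose times span a length $D$ thus cuts $O(1+D/a)$ edges.

A cut of either kind at the median of the marked vertices leaves at most $\lceil|S^*|/2\rceil\le\frac23|S^*|$ of them on each side. This gives the bounds $O(b)$ and $O(L)$.

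For the bound $O(\sqrt m)$, where $m=|S|$, we use the level argument of [13]. Let $T$ be a median marked time. For the cuts at $T-ja$, $1\le j\le\lceil\sqrt m\rceil$, the windows in (5) are disjoint. One of these cuts therefore has $O(\sqrt m)$ edges. The same holds for the cuts at $T+ja$. Make these two cuts. Each outer part contains at most half of the marked vertices. The middle part spans a length $O(a\sqrt m)$, and a phase cut at the median of its marked vertices completes the partition. □

**Proof of Lemma 3.** Let $\partial S$ be the set of vertices of $S$ that have a neighbour outside $S$. Build a tree of sets, starting from the set of all vertices and ending with singletons. To obtain the children of $S$, first split it with $S^*=S$. Then split each part $S'$ with $S^*=S'\cap\partial S$, if that set has at least two elements. There are at most 16 children $S_j$, and

$$|S_j|\le\kappa|S|,\qquad |S_j\cap\partial S|\le\kappa|\partial S|+1,\qquad|\partial S_j|\le|S_j\cap\partial S|+O(f(|S|)).$$

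Working upwards, compute for each $S$ the Schur complement of $Z_{SS}$ onto $\partial S$. To do so, assemble the complements of the children with the blocks of $Z$ that join them, and eliminate $\bigcup_j\partial S_j\setminus\partial S$. This involves a positive definite matrix of order $O(|\partial S|+f(|S|))$. Recursive block elimination processes it, and yields the determinant of the eliminated block, in $O((|\partial S|+f(|S|))^\alpha)$ operations [4].

Let $X$ and $Y$ be the $\ell^\alpha$ norms of $|\partial S|$ and $f(|S|)$ over all nodes of the tree. The numbers $(|S_j\cap\partial S|-1)_+$ are at most $\kappa|\partial S|$ and have sum at most $|\partial S|$. Their $\ell^\alpha$ norm is thus at most $\kappa^{1-1/\alpha}|\partial S|$. The root has empty boundary, so Minkowski's inequality gives $X\le\kappa^{1-1/\alpha}X+O(Y)$. The total cost is therefore $O(Y^\alpha)$.

The sets with $\kappa m<|S|\le m$ are pairwise disjoint. Hence

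$$Y^\alpha=O\Big(\sum_{m=n,\kappa n,\kappa^2n,\dots\ge1}\frac nm\,f(m)^\alpha\Big).$$

Since $\sigma\alpha>1$, the terms decrease geometrically on both sides of $m=\bar w^{1/\sigma}$. The sum is $O(n\bar w^{\alpha-1/\sigma})$.

The size of the factors is bounded by the same argument with $2$ in place of $\alpha$. For $\sigma=\frac12$, the sum then has $O(\log2\bar w)$ terms of order $n$ and a geometric tail. □

**Proof of Theorem 1.** Keep each set sorted both by time and by phase. The cuts of Lemma 2 are then found in $O(|S|)$ operations. The tree has depth $O(\log n)$, so it is built in $O(n\log n)$ operations. Apply Lemma 3 with $\sigma=\frac12$ and $\bar w=w$. A solve takes time proportional to the size of the factors, and Lemma 1 gives $\theta$ and $\det\Sigma>0$.

For the diagonal, replace $\gamma I$ by $\operatorname{diag}(\gamma_1,\dots,\gamma_n)$. Then

$$[\Sigma^{-1}]_{ii}=\frac1{2\det Z}\,\frac{\partial\det Z}{\partial\gamma_i}.$$

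For fixed sampling times, $\det Z$ is computed from the $\gamma_i$ by an arithmetic program without branches. By the Baur–Strassen theorem [3], all first partial derivatives of such a program can be computed at a constant multiple of its cost. □

**Proof of Lemma 4.** The sign and the integer part of a continuous function are constant on some nonempty open subset of its domain. Shrinking the open set at each branch, we may assume that the algorithm performs a fixed sequence of at most $\ell$ smooth steps $z=\psi(z_1,z_2)$.

Let $\mathcal P$ consist of the tensors $Dz_i\otimes Dz_j$, $i,j\in\{1,2\}$, from all steps, evaluated at a given point. Then $|\mathcal P|\le4\ell$. By the chain rule and induction, every $D^2z$ lies in the span of $\mathcal P$. In the same way, every $D^3z$ is a sum of products of a member of $\mathcal P$ with a linear form, the latter placed in one of three positions. Collecting the terms with the same member and the same position leaves at most $12\ell$ rank-one tensors. □

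**Proof of Lemma 5.** We express $Q$ through a product of transfer matrices, and then use an accessibility argument of the kind familiar in nonlinear control [11].

*Step 1: $\Omega\ne0$.* If $\Omega=0$, then $h_0$ is even by (2), so $h$ is $C^\infty$ near the origin. Its spectral measure then has moments of all orders, and $h$ is $C^\infty$ everywhere. This forces $h_q=h_{q-1}$, contrary to Assumption A. Being skew-symmetric, $\Omega$ has rank at least two.

*Step 2: transfer matrices.* Work over the dual numbers $\mathbb D=\mathbb R[\varepsilon]/(\varepsilon^2)$ and replace $\gamma$ by $\gamma+\varepsilon$. The matrix in (4) becomes $\hat Q=Q+\varepsilon\dot Q$. It belongs to the space $\mathfrak g$ of symmetric $p\times p$ matrices over $\mathbb D$. Define

$$N(X)=\begin{bmatrix}X\Omega&X\\0&0\end{bmatrix},\qquad\text{so that}\quad N(X)N(Y)=N(X\Omega Y).$$

The injective map $N$ identifies $\mathfrak g$ with a real matrix Lie algebra, whose bracket is $[X,Y]=X\Omega Y-Y\Omega X$. Put

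$$\lambda=\frac{-2}{\gamma+\varepsilon},\qquad X(t)=\lambda\,v(t)v(t)^T,\qquad T(t)=I+N(X(t)),\qquad\Gamma(s)=T(s_r)\cdots T(s_1).$$

Since $v^T\Omega v=0$, we have $N(X(t))^2=0$ and $T(t)=\exp N(X(t))$. Also, $\Gamma=I+N(U)$ for some matrix $U$.

The matrix $K(s)$ equals $\gamma I$ when all $s_i$ coincide. By analyticity it is invertible on a dense open set, and there it is also invertible over $\mathbb D$. For $z\in\mathbb D^p$, write $v_i=v(s_i)$ and

$$\vartheta=K^{-1}V^Tz,\qquad x_i=\sum_{j>i}\vartheta_jv_j-\sum_{j\le i}\vartheta_jv_j.$$

Row $i$ of $K\vartheta=V^Tz$ reads $(\gamma+\varepsilon)\vartheta_i=v_i^T(\Omega x_{i-1}+z)$. Since $x_i=x_{i-1}-2\vartheta_iv_i$, it follows that $(x_i,z)=T(s_i)(x_{i-1},z)$. Now $x_0=\hat Qz=-x_r$, and hence $U(I+\Omega\hat Q)=-2\hat Q$. This implies $(I+\frac12\Omega U)(I+\Omega\hat Q)=I$, so that

$$U=-2\hat Q(I+\Omega\hat Q)^{-1}.$$

Thus $\Gamma$ is a smooth function of $\hat Q$. It suffices to find $r$ and one point $s$ where $D\Gamma$ has rank $\dim_{\mathbb R}\mathfrak g$, because analyticity then gives that rank on a dense open set.

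*Step 3: the largest tangent space.* We have $T'(t)T(t)^{-1}=N(Y(t))$, where

$$Y(t)=\lambda(v'v^T+vv'^T)-\lambda^2(v'^T\Omega v)\,vv^T\in\mathfrak g.$$

Let $\mathfrak a(s)\subseteq\mathfrak g$ be the real span of the matrices $(\partial\Gamma/\partial s_i)\Gamma^{-1}$. Let $\mathfrak n$ be the sum of the spaces $\mathfrak a(u)$ over all finite sequences $u$. The sequence with product $\Gamma(s)\Gamma(u)$ has the space

$$\mathfrak a(s)+\operatorname{Ad}_{\Gamma(s)}\mathfrak a(u).\tag{6}$$

Choose $s$, of any length, for which $\dim\mathfrak a(s)$ is maximal. By (6), $\operatorname{Ad}_{\Gamma(s)}\mathfrak n\subseteq\mathfrak a(s)\subseteq\mathfrak n$, and so $\mathfrak a(s)=\mathfrak n$.

Formula (6) also shows that $\mathfrak n$ is invariant under every $\operatorname{Ad}_{T(t)}$. This map is unipotent, so its logarithm $\operatorname{ad}X(t)$ is a real polynomial in it. Hence the subalgebra $\mathfrak m=\{X\in\mathfrak g:[X,\mathfrak n]\subseteq\mathfrak n\}$ contains every $X(t)$.

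*Step 4: $\mathfrak n=\mathfrak g$.* We have

$$[X(t),X(u)]=\lambda^2\,\big(v(t)^T\Omega v(u)\big)\,\big(v(t)v(u)^T+v(u)v(t)^T\big).$$

The factor $v(t)^T\Omega v(u)$ is nonzero on a dense set of pairs, and the vectors $v(t)$ span $\mathbb R^p$. So $\mathfrak m$ contains $\lambda^2$ times every real symmetric matrix. The numbers $\lambda,\lambda^2$ form a real basis of $\mathbb D$, and therefore $\mathfrak m$ contains $\mathbb D\,v(t)v(t)^T$. Taking brackets once more gives $\mathfrak m=\mathfrak g$. Thus $\mathfrak n$ is an ideal.

For $d\in\mathbb D$ and $z\in\mathbb R^p$, it consequently contains

$$\big[d\,zz^T,[zz^T,Y(t)]\big]=-2d\,\big(z^T\Omega Y(t)\Omega z\big)\,zz^T.$$

Here

$$z^T\Omega Y\Omega z=-\lambda\,(z^T\Omega v)\,\big(2z^T\Omega v'-\lambda(v'^T\Omega v)\,z^T\Omega v\big).$$

By Step 1 the analytic curve $\Omega v(t)$ does not lie in a line through the origin. So $\Omega v(t)$ and $\Omega v'(t)$ are independent for some $t$. For this $t$, the last expression is a unit of $\mathbb D$ for a dense set of $z$. The corresponding sets $\mathbb D\,zz^T$ lie in $\mathfrak n$ and span $\mathfrak g$. □

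The proofs of Lemmas 6 and 7 use the following rules. In (a)–(c), the determinants and denominators concerned are assumed not to vanish identically.

**Lemma 8.**

*(a) An affine substitution of the variables does not increase $\beta$.*

*(b) If polynomials $\pi_\epsilon$ of bounded degree converge to $\pi$, then $\beta(\log|\pi|)\le\sup_\epsilon\beta(\log|\pi_\epsilon|)$.*

*(c) Let $E(c)$ be a real symmetric matrix depending linearly on $c$, and let $\mathcal N=\ker E(c_0)$. Restricting the quadratic forms $E(c)$ to $\mathcal N$ does not increase $\beta(\log\det E)$.*

*(d) Suppose that, on a nonempty open set,*

$$F(x^1,\dots,x^\nu)=\Phi\big(\phi_1(x^1),\dots,\phi_\nu(x^\nu)\big)+\sum_g\psi_g(x^g),$$

*where the $x^g$ have bounded dimension, the $\psi_g$ are smooth and the $\phi_g$ are smooth submersions. If $D^3F$ has border rank at most $\rho$ there, then $\beta(\Phi)\le\rho+O(\nu)$.*

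*Proof.* Linear maps and limits do not increase border rank, which gives (a) and (b). In (c), $\epsilon^{-\dim\mathcal N}\det E(c_0+\epsilon c)$ converges to a nonzero multiple of the restricted determinant, so (a) and (b) apply.

In (d), the chain rule writes $D^3F$ as the pullback of $D^3\Phi$ by a surjective linear map, plus $O(\nu)$ further terms. Each further term is either a tensor in a single block $x^g$, or the product of a bilinear form in a single block with a linear form. Each thus has bounded rank. This bounds the border rank of $D^3\Phi$ on the image of the open set, which is open. □

**Proof of Lemma 6.**

*Step 1: the sampling times.* Choose $\eta>0$ with $(2R+1)\eta<\frac12\min\{a_1,a-a_{q-1}\}$. For each *layer* $k=0,\dots,2P$, place clusters $g=(k,j)$ at the nominal times

$$ka+(2j-1)\eta\quad(k\text{ even},\ 1\le j\le R+1),\qquad ka+2j\eta\quad(k\text{ odd},\ 0\le j\le R).$$

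No two nominal times differ by a knot. Let $\mathcal U$ consist of the sampling vectors that have $r$ distinct times sufficiently close to each nominal time. The stated values of $n$, $b$ and $L$ are immediate.

Within a layer, only the piece $h_0$ is used. Between layers at distance at least two, only $h_q$ is used. Between cluster $j$ of an even layer and cluster $j'$ of an adjacent odd layer, one of $h_{q-1},h_q$ is used when $j\le j'$, and the other when $j>j'$.

*Step 2: removal of the clusters.* Define a constant symmetric block matrix $\mathbf W$ as follows. If cluster $g$ is later than cluster $g'$, its block $(g,g')$ is the $W_l$ of the piece used between them. Its diagonal blocks are $\frac12(W_0+W_0^T)$. Let $\mathbf K,\mathbf V,\mathbf Q,\dot{\mathbf Q}$ be block diagonal, with the matrices (4) of the clusters as blocks. By (2), $\Sigma=\mathbf K+\mathbf V^T\mathbf W\mathbf V$. With $\Phi(\mathbf Q)=\log\det(I+\mathbf Q\mathbf W)$, we obtain

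$$\log\det\Sigma=\sum_g\log\det K_g+\Phi(\mathbf Q),\qquad\operatorname{tr}\Sigma^{-1}=\sum_g\operatorname{tr}K_g^{-1}+D\Phi(\mathbf Q)[\dot{\mathbf Q}].$$

The second identity is the derivative of the first with respect to $\gamma$. The third derivative of $(\mathbf Q,\dot{\mathbf Q})\mapsto D\Phi(\mathbf Q)[\dot{\mathbf Q}]$, restricted to two directions in $\mathbf Q$ and one in $\dot{\mathbf Q}$, is $D^3\Phi$. For either choice of $F$, Lemmas 5 and 8(d) therefore give $\beta(\Phi)\le\rho+O(n)$.

*Step 3: scalar parameters.* Since $W_q\ne W_{q-1}$, generic real vectors $z_0,\dots,z_{2P}$ satisfy $z_{k+1}^T(W_q-W_{q-1})z_k\ne0$ for all $k$. Substitute $Q_g=d_g^{-1}z_kz_k^T$ for $g=(k,j)$. Then

$$\det(I+\mathbf Q\mathbf W)=\det\big(\operatorname{diag}(d)+\mathcal W\big)\Big/\prod_gd_g,\qquad\mathcal W_{gg'}=z_k^T\mathbf W_{gg'}z_{k'}.$$

By Lemma 8(a) and (d), $\beta(\log\det(\operatorname{diag}(d)+\mathcal W))\le\rho+O(n)$.

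The entries of $\mathcal W$ depend only on the two layers, apart from a nonzero multiple of the indicator of $j\le j'$ between adjacent layers. Rescaling the $z_k$ successively, we can prescribe these multiples. The quadratic form of $\operatorname{diag}(d)+\mathcal W$ can thus be taken to be

$$\sum_gd_g\xi_g^2+2\sum_{k\text{ odd}}\sum_{j=1}^R\xi_{kj}(\varphi_{k-1,j}-\varphi_{k+1,j})+\varsigma^TG\varsigma.\tag{7}$$

Here $\varphi_{kj}=\xi_{k1}+\dots+\xi_{kj}$ for even $k$, the entry $\varsigma_k$ is the sum of all variables in layer $k$, and $G$ is a constant real symmetric matrix.

*Step 4: removal of $G$.* Each layer has one *end* variable that is absent from the middle term of (7). It has $j=R+1$ in even layers and $j=0$ in odd layers. Set $d_g=\epsilon$ for these variables, and use the $\varsigma_k$ as coordinates in their place. This change of coordinates is unimodular, and the matrix of (7) becomes

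$$\begin{bmatrix}G_0(d)+\epsilon\Pi\Pi^T&-\epsilon\Pi\\-\epsilon\Pi^T&G+\epsilon I\end{bmatrix}.$$

The columns of $\Pi$ are the indicators of the layers, and $G_0(d)$ is the matrix of the first two terms of (7) without the end variables. Since $G$ is real symmetric, $(G+\epsilon I)^{-1}=O(1/\epsilon)$ as $\epsilon\to0$. The Schur complement of $G+\epsilon I$ thus tends to $G_0(d)$. Lemma 8(a) and (b) give $\beta(\log\det G_0)\le\rho+O(n)$.

*Step 5: the grid.* Use the $\varphi_{kj}$ as coordinates in the even layers, with $\varphi_{k0}=0$, and complete the squares in the odd layers. Then $\det G_0$ is the product of the $d_{kj}$ with $k$ odd and the determinant of

$$\sum_{k\text{ even}}\sum_{j=1}^Rd_{kj}(\varphi_{kj}-\varphi_{k,j-1})^2-\sum_{k\text{ odd}}\sum_{j=1}^Rd_{kj}^{-1}(\varphi_{k-1,j}-\varphi_{k+1,j})^2.$$

This is $\mathcal E_c$, with $\varphi(i,j)=\varphi_{2i,j}$ and independent conductances. Lemma 8(d) completes the proof. □

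**Proof of Lemma 7.** Apply Lemma 8(c) with conductance $1$ on the edges that lie in the lines $i\in m\mathbb Z$ or $j\in m\mathbb Z$, and $0$ elsewhere. The kernel consists of the functions vanishing on those lines. On it, $\mathcal E_c$ is a direct sum of $\nu=PR/m^2$ forms with separate conductances. Each is the energy on a square $\{0,\dots,m\}^2$ with zero boundary values.

Apply Lemma 8(c) again, with conductance $+1$ in one direction and $-1$ in the other. On each square the matrix is $\Delta\otimes I-I\otimes\Delta$, where $\Delta=\operatorname{tridiag}(-1,2,-1)$ has $m-1$ distinct eigenvalues. The kernel therefore has dimension $m-1$. We describe it by d'Alembert's formula.

Given $\zeta_0=0,\zeta_1,\dots,\zeta_{m-1}$, let $\psi$ be the even $2m$-periodic function on $\mathbb Z$ with $\psi(0)=0$ and $\psi(k+1)-\psi(k)=(-1)^k\zeta_k$ for $0\le k<m$. The same formula defines $\zeta_k$ for all $k$, with $\zeta_{-1-k}=\zeta_k=\zeta_{k+2m}$. The function

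$$\varphi(i,j)=\psi(i+j)-\psi(i-j)$$

vanishes on the boundary of the square and lies in the kernel. Its differences are

$$\begin{aligned}\varphi(i+1,j)-\varphi(i,j)&=(-1)^{i+j}(\zeta_{i+j}-\zeta_{i-j}),\\ \varphi(i,j+1)-\varphi(i,j)&=(-1)^{i+j}(\zeta_{i+j}-\zeta_{i-j-1}).\end{aligned}$$

Every difference $\zeta_k-\zeta_l$ with $0\le l<k<m$ occurs, up to sign, on some edge. If $k-l$ is even, take $(i,j)=(\frac{k+l}2,\frac{k-l}2)$ in the first line. If it is odd, take $(i,j)=(\frac{k+l+1}2,\frac{k-l-1}2)$ in the second. In particular $\zeta\mapsto\varphi$ is injective, so it parametrizes the whole kernel.

The squares $(\zeta_k-\zeta_l)^2$ span all quadratic forms in $\zeta_1,\dots,\zeta_{m-1}$. By Lemma 8(a),

$$\beta(\log\det\mathcal E_c)\ge\beta\big(\log\det X_1+\dots+\log\det X_\nu\big),$$

where the $X_i$ are independent symmetric matrices of order $3\mu$.

At $X=I$, the third derivative of $\log\det X$ in symmetric directions $E_1,E_2,E_3$ is $2\operatorname{tr}(E_1E_2E_3)$. Partition these matrices into blocks of order $\mu$ (compare [6]). Let $E_1,E_2,E_3$ have arbitrary blocks $Y_1,Y_2,Y_3$ in the positions $(1,2)$, $(2,3)$, $(3,1)$ respectively, the transposed blocks in the opposite positions, and zeros elsewhere. The derivative becomes $2\operatorname{tr}(Y_1Y_2Y_3)$, twice the tensor of $\mu\times\mu$ matrix multiplication.

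We have obtained a direct sum of $\nu$ copies of that tensor. By Schönhage's asymptotic sum inequality [4, 17], such a direct sum has border rank at least $\nu\mu^\omega$. □

**Proof of Theorem 2.** Let $m=3\mu+1$ be the largest integer of this form with $6rm\le\bar w$. If $c$ is small enough, then $\mu\ge2$. Put $\nu=\lfloor n/(6rm^2)\rfloor\ge1$.

For the density constraint take $(P,R)=(\nu m,m)$, and for the length constraint take $(P,R)=(m,\nu m)$. The training sets of Lemma 6 satisfy the chosen constraint and have $n'\le6r\nu m^2\le n$ samples.

Suppose that the algorithm uses at most $\ell$ operations on all of them. One more operation takes the logarithm, if needed. Lemmas 4, 6 and 7 give

$$\nu\mu^\omega\le12(\ell+1)+O(n').$$

Since inputs are charged, $\ell\ge n'$, and so $\nu\mu^\omega=O(\ell)$. Finally, $\mu\asymp\bar w$ and $\nu\asymp n/\bar w^2$. □

**Proof of Theorem 3.** We verify the hypothesis of Lemma 3; the rest is as in Theorem 1. Perturb the times as in Lemma 2. A median time cut still has $O(b)$ edges. For the bound $O(m^\sigma)$, where $m=|S|$, we adapt the covering argument used for geometric separators [18].

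Let $\delta_1,\dots,\delta_k$ be a basis of the group generated by the delays. Let the integer $J$ bound the absolute values of the coordinates of the delays in this basis. Put

$$\Lambda_j=\Big\{\sum_iz_i\delta_i:\ z_i\in\mathbb Z,\ |z_i|\le jJ\Big\},\qquad\rho=\lceil m^{1/(k+1)}\rceil,\qquad\eta=2^{-k-2}.$$

Let $I$ be a shortest closed interval such that $I+\Lambda_\rho$ contains at least $\eta|S^*|$ marked times. If $I$ is a point, then $I+\Lambda_{2\rho}$ contains only one marked time. Otherwise $I+\Lambda_{2\rho}$ is covered by $2^{k+1}$ sets $I'+\Lambda_\rho$, with $I'$ half as long as $I$. In both cases it contains at most $|S^*|/2$ marked times.

Let $S_j=\{i\in S:t_i\in I+\Lambda_j\}$. There is $j$ with $\rho<j\le2\rho$ and $|S_{j+1}\setminus S_{j-1}|\le2m/\rho$. Both $S_j$ and $S\setminus S_j$ contain at most $(1-\eta)|S^*|$ marked vertices.

The cut edges that touch $S_{j+1}\setminus S_{j-1}$ number $O(m/\rho)$. Any other cut edge comes from two consecutive events, one inside $I+\Lambda_j$ and one outside. These events enclose one of the $O(\rho^k)$ endpoints of the translates of $I$. The cut therefore has $O(m/\rho+\rho^k)=O(m^\sigma)$ edges.

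To find $I$, sort the $O(m\rho^k)$ numbers $t_i-\lambda$, with $i\in S^*$ and $\lambda\in\Lambda_\rho$, and scan them with a moving window that counts distinct indices. The sets $S_j$ are found with $O(m\rho^k)$ further tests. One cut thus costs $O(m^{1+\sigma}\log m)$, and the sum over the tree is $O(n^{1+\sigma}\log n)$. □

## References

[1] J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu, and R. Zhou. More asymmetry yields faster matrix multiplication. In *Proc. ACM-SIAM Symposium on Discrete Algorithms*, 2025.

[2] S. Ambikasaran. Generalized Rybicki Press algorithm. arXiv:1409.7852, 2014.

[3] W. Baur and V. Strassen. The complexity of partial derivatives. *Theoret. Comput. Sci.*, 22:317–330, 1983.

[4] P. Bürgisser, M. Clausen, and M.A. Shokrollahi. *Algebraic Complexity Theory*. Springer, Berlin, 1997.

[5] H. Chen, L. Ding, and R. Tuo. Kernel packet: an exact and scalable algorithm for Gaussian process regression with Matérn correlations. arXiv:2203.03116, 2022.

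[6] L. Chiantini, J.D. Hauenstein, C. Ikenmeyer, J.M. Landsberg, and G. Ottaviani. Polynomials and the exponent of matrix multiplication. *Bull. London Math. Soc.*, 50:369–389, 2018.

[7] R. Curticapean and J. Wang. Planar perfect matching counting is as hard as determinants. arXiv:2606.03975, 2026.

[8] G. De Nicolao and G. Ferrari-Trecate. Regularization networks: fast weight calculation via Kalman filtering. *IEEE Trans. Neural Networks*, 12:228–235, 2001.

[9] R. Furrer, M.G. Genton, and D. Nychka. Covariance tapering for interpolation of large spatial datasets. *J. Comput. Graph. Statist.*, 15:502–523, 2006.

[10] A. George. Nested dissection of a regular finite element mesh. *SIAM J. Numer. Anal.*, 10:345–363, 1973.

[11] B. Jakubczyk and E.D. Sontag. Controllability of nonlinear discrete-time systems: a Lie-algebraic approach. *SIAM J. Control Optim.*, 28:1–33, 1990.

[12] R.J. Lipton, D.J. Rose, and R.E. Tarjan. Generalized nested dissection. *SIAM J. Numer. Anal.*, 16:346–358, 1979.

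[13] R.J. Lipton and R.E. Tarjan. A separator theorem for planar graphs. *SIAM J. Appl. Math.*, 36:177–189, 1979.

[14] OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.

[15] M. Paltorp, L. Caglio, T. Chen, E. Katsanos, and M.S. Andersen. On the sequentially semiseparable structure of SDE-induced kernels and efficient algorithms for kernel-based estimation problems. arXiv:2610.05856, 2026.

[16] R.A. Rubenzahl, S. Hattori, S. Särkkä, W.M. Farr, J.K. Luhn, M. Bedell, and D. Foreman-Mackey. Scalable Gaussian processes for integrated and overlapping measurements via augmented state space models. arXiv:2601.02527, 2026.

[17] A. Schönhage. Partial and total matrix multiplication. *SIAM J. Comput.*, 10:434–455, 1981.

[18] W.D. Smith and N.C. Wormald. Geometric separator theorems and applications. In *Proc. IEEE Symposium on Foundations of Computer Science*, 1998.

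[19] V. Strassen. Vermeidung von Divisionen. *J. Reine Angew. Math.*, 264:184–202, 1973.

[20] G. Wahba. *Spline Models for Observational Data*. SIAM, Philadelphia, 1990.

[21] H. Wendland. Piecewise polynomial, positive definite and compactly supported radial functions of minimal degree. *Adv. Comput. Math.*, 4:389–396, 1995.
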